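# Kernel Estimation of the Drift Coefficient at the Resolution Limit: The Exact Cost of Gaussian Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

When a stationary diffusion process is recorded with measurement error, its drift coefficient can be estimated by smoothing local averages of the data. Lee (2014) showed that such an estimator has the same limit distribution as in the absence of error, provided that the sampling interval $\Delta$ is extremely small. With time span $T$ and bandwidth $h\asymp T^{-1/5}$, that theorem requires $\Delta=o(T^{-32/5})$.

We construct an estimator that is asymptotically normal, with the usual rate and bias, whenever $\Delta/h^4$ has a finite limit. This allows $\Delta\asymp T^{-4/5}$. We assume a band-limited kernel, i.i.d. errors of unknown law with eight moments, and an unknown diffusion coefficient that is locally three times continuously differentiable. When $\Delta\asymp h^4$, the asymptotic variance exceeds the error-free variance by an explicit amount. For Gaussian errors, we prove that this variance is exactly the local asymptotic minimax bound for the kernel-smoothed drift, and that the bound is infinite when $\Delta/h^4\to\infty$.

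## 1 Introduction

Interest rates and exchange rates are often modeled as diffusion processes, and high-frequency records of them contain measurement error. Averaging neighboring observations reduces the error, but it also blurs the path. The two effects balance at a spatial scale of order $\Delta^{1/4}$, which we call the resolution limit. This paper asks how accurately the drift can be estimated with a bandwidth of that order.

For error-free data, Bandi and Phillips (2003) derived the limit distribution of the Nadaraya-Watson drift estimator. Lee (2014, Theorem 2.1) recovered the same limit from noisy data by pre-averaging, a device developed for volatility estimation by Jacod et al. (2009). The journal version by Lee, Greenwood, Heckman, and Wefelmeyer (2017) also concerns the regime in which the error leaves no trace in the limit.

Other work treats neighboring problems. Schmisser (2011) gave risk bounds for penalized least squares drift estimators based on local means. Maillet and Szymanski (2024) combined pre-averaging, deconvolution and Richardson extrapolation to obtain rates for the invariant density. In parametric models, Nakakita and Uchida (2018) obtained asymptotically efficient drift estimators.

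These results give either rates or limits in which the error costs nothing for the drift. We determine its exact cost in the regime where it first affects the limit. To our knowledge, neither the efficiency bound nor an estimator attaining it was known.

Section 2 states the results. Section 3 compares them with earlier ones, and Section 4 discusses the tuning constants. Sections 5 and 6 contain the proofs.

## 2 Statement of the Main Result

We observe $Y_i=X_{i\Delta}+\varepsilon_i$ for $i=1,\dots,n$, where
$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t .$$
The point $x$ is fixed, $T=n\Delta$, and $\Delta$ and $h$ depend on $n$.

**Assumption 1** *The functions $\mu$ and $\sigma>0$ are $C^2$ on $\mathbb R$, and $\sigma$ is $C^3$ near $x$. The process $X$ is positive recurrent and strictly stationary with density $f$, and $\int(\mu^2+\sigma^2)f<\infty$.*

**Assumption 2** *The errors are i.i.d. and independent of $X$. Their law does not depend on $n$ and has mean zero, variance $\tau^2>0$ and a finite eighth moment.*

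We write $\phi_k(u)=\int e^{-\mathrm iuz}k(z)dz$ for the Fourier transform of $k$.

**Assumption 3** *The kernel $K$ is real and even, $\int K=1$, and $\phi_K\in C_c^\infty(\mathbb R)$.*

**Assumption 4** *We have $h\to0$, $Th\to\infty$, $h\le T^{-c}$ for some $c>0$, $\Delta\to0$, and*
$$\lambda_n\equiv\sigma(x)\tau\sqrt\Delta/h^2\longrightarrow\lambda .$$

No mixing rate is assumed. For $a\ge0$, put
$$J(a)=1+\sum_{k\ge1}\frac{a^k}{(a+1)\cdots(a+k)},\qquad \kappa(a)=\frac{a}{J(a)-1},\qquad \kappa(0)=1 .$$
Both functions are smooth on $[0,\infty)$. The constant that replaces $K_2=\int K^2$ is
$$K_2(\lambda)=\frac1{2\pi}\int|\phi_K(u)|^2\,\Lambda\Big(\frac{\lambda u^2}2\Big)du,\qquad \Lambda(a)=e^a\{(1+a)^2+a\kappa(a)\}. \tag{1}$$
Thus $K_2(0)=K_2$, and $K_2(\lambda)>K_2$ for $\lambda>0$. We set $K_2(\infty)=\infty$.

**Definition 1** *Given positive numbers $s=(s_1,s_2)$, let*
$$r=\frac{s_2}{s_1\sqrt\Delta},\qquad b^2=s_1s_2\sqrt\Delta,\qquad L=\log\frac1h,\qquad \ell=\lceil h^2L^2/\Delta\rceil .$$
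*Let $w_k\propto e^{-|k|/r}1\{|k|<\ell\}$ with $\sum_kw_k=1$. For $\ell\le i\le n-\ell$, let*
$$M_i=\sum_kw_kY_{i+k},\quad V_i=\sum_k\operatorname{sgn}(k)w_kY_{i+k},\quad U_i=\frac{M_i-x}h,\quad R_i=\frac{V_i^2-\hat\tau^2c_1}{\Delta c_2},$$
*where $c_1=\sum_{k\ne0}w_k^2$, $c_2=2\sum_{j\ge1}(\sum_{k\ge j}w_k)^2$ and $\hat\tau^2=\sum_{i<n}(Y_{i+1}-Y_i)^2/(2n-2)$.*

Here $M_i$ measures the position of the path and $R_i$ its local variance. Our estimator is based on the identity $\mu f=(\sigma^2f)'/2$.

**Definition 2** *Let $P_\pm(a)=e^{a/2}\{1+a\pm\kappa(a)\}/2$. Define $K_\pm$ by $\phi_{K_\pm}(u)=\phi_K(u)P_\pm(b^2u^2/(2h^2))$, and let*
$$\tilde\mu(h,\Delta)=-\frac{\sum_i\{K_+'(U_i)R_i+s_1^2K_-'(U_i)\}}{2h\sum_iK(U_i)} .$$
*To choose $s$, first compute $\hat\sigma^2=|\sum_iK(U_i)R_i/\sum_iK(U_i)|$ with $s=(1,1)$. Then let $s_1$ and $s_2$ be $\hat\sigma$ and $\hat\tau$ rounded up to positive multiples of $h^{1/4}$. Finally, with $d=\lceil1/h\rceil$ and $h'=d^{1/4}h$, let*
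$$\hat\mu(x)=\tilde\mu(h,\Delta)-\frac{\tilde\mu(h',d\Delta)-\tilde\mu(h',\Delta)}{\sqrt d-1},$$
*where $\tilde\mu(h',d\Delta)$ is computed from $Y_d,Y_{2d},\dots$. Ratios with zero denominator are set to zero.*

Let $\Gamma_\mu(x)=\{\mu'(x)f'(x)/f(x)+\mu''(x)/2\}\int z^2K(z)dz$ and $\mathcal V_\lambda=K_2(\lambda)\sigma^2(x)/f(x)$.

**Theorem 1** *Suppose Assumptions 1 to 4 hold with $\lambda\in[0,\infty)$. Then*
$$\hat\mu(x)-\mu(x)=h^2\Gamma_\mu(x)+o_p(h^2)+(Th)^{-1/2}\mathcal Z_n,\qquad \mathcal Z_n\xrightarrow{d}N(0,\mathcal V_\lambda).$$
*In particular:*

1. *$\hat\mu(x)\to\mu(x)$ in probability.*
2. *If $Th^5=o(1)$, then $\sqrt{Th}\,\{\hat\mu(x)-\mu(x)\}\xrightarrow{d}N(0,\mathcal V_\lambda)$.*
3. *If $Th^5=O(1)$, then $\sqrt{Th}\,\{\hat\mu(x)-\mu(x)-h^2\Gamma_\mu(x)\}\xrightarrow{d}N(0,\mathcal V_\lambda)$.*

To state optimality, we perturb both coefficients at scale $h$. Let $\gamma=(Th)^{-1/2}$ and $\theta=(\alpha,\beta)\in C_c^\infty(\mathbb R)^2$. Write $\alpha_h(y)=\alpha((y-x)/h)$, and likewise for other functions. Let $X^\theta$ be the stationary diffusion with coefficients $\mu+\gamma\alpha_h$ and $\sigma$, and let $\Psi(y)=y+\gamma h^2\beta_h(y)$.

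For large $n$, the process $\Psi(X^\theta)$ is a stationary diffusion with coefficients given by
$$\sigma^\theta\circ\Psi=\Psi'\sigma,\qquad \mu^\theta\circ\Psi=\Psi'(\mu+\gamma\alpha_h)+\sigma^2\Psi''/2 .$$
When $Th^5\asymp1$, the functions $\mu^\theta$ and $\sigma^\theta$ stay bounded in $C^2$ and $C^3$, respectively, near $x$. Let $f^\theta$ be the stationary density of this diffusion and $\mathbb P_\theta$ the law of its noisy observations. The quantity that a Nadaraya-Watson estimator estimates is the smoothed drift
$$\bar\mu_h^\theta=\int_{x-1}^{x+1}K_h\,\mu^\theta f^\theta\Big/\int_{x-1}^{x+1}K_h\,f^\theta .$$

**Theorem 2** *Suppose Assumptions 1, 2 and 4 hold with Gaussian errors and $\lambda\in(0,\infty]$. Let $K\in L^1\cap L^2$ with $\int K=1$. Let $l\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$.*

1. *Every sequence of estimators $\check\mu_n$ satisfies*
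$$\sup_{\Theta\ \mathrm{finite}}\ \liminf_n\ \max_{\theta\in\Theta}\ \mathbb E_\theta\,l\big(\sqrt{Th}\,(\check\mu_n-\bar\mu_h^\theta)\big)\ \ge\ \int l\,dN(0,\mathcal V_\lambda),$$
*where the right-hand side means $\sup l$ if $\mathcal V_\lambda=\infty$.*
2. *If also $\lambda<\infty$, $Th^5=O(1)$ and Assumption 3 holds, then $\sqrt{Th}\,\{\hat\mu(x)-\bar\mu_h^\theta\}\xrightarrow{d}N(0,\mathcal V_\lambda)$ under every $\mathbb P_\theta$. Hence $\hat\mu(x)$ attains the bound.*

## 3 Comparison to the Existing Estimators

With block size $r$, conditions (i) and (iii) of Lee (2014, Theorem 2.1) imply $r\Delta=o(h^2/T^2)$ and $T\Delta/h^3=o(r^2\Delta^2)$. They therefore force $\Delta=o(h^7/T^5)$. For $h\asymp T^{-1/5}$, the results compare as follows.

| Result | Sampling interval | Variance constant |
|---|---|---|
| Lee (2014) | $\Delta=o(T^{-32/5})$ | $K_2$ |
| Theorem 1, $\lambda=0$ | $\Delta=o(T^{-4/5})$ | $K_2$ |
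| Theorems 1 and 2, $0<\lambda<\infty$ | $\Delta\asymp T^{-4/5}$ | $K_2(\lambda)$, optimal for Gaussian errors |
| Theorem 2, $\lambda=\infty$ | $\Delta\gg T^{-4/5}$ | infinite for Gaussian errors |

Some of our regularity assumptions are stronger than Lee's. That theorem allows independent errors with bounded variances, $\sigma\in C^2$ and kernels that are not band-limited, and it does not require $h\le T^{-c}$. Some restriction on the kernel is unavoidable when $\lambda>0$. Indeed, $K_2(\lambda)<\infty$ forces $K$ to be analytic, so the bound is infinite for every compactly supported kernel.

Several ingredients have earlier sources. Estimating the drift through $(\sigma^2f)'$ goes back to Banon (1978); see also Dalalyan (2005). Exponential pre-averaging weights appear in efficient volatility estimation (Jacod and Mykland, 2015). The functions $K_\pm$ are deconvolution kernels in the sense of Stefanski and Carroll (1990). The last step of Definition 2 is a Richardson extrapolation, as in Maillet and Szymanski (2024), and rounding the pilot estimates is Le Cam's device. The new elements are the multipliers $P_\pm$, the variance (1) and its optimality.

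## 4 Bandwidth Choices

Lee (2014) left the choice of the averaging length open. For our weights, the choice $r\approx\tau/(\sigma(x)\sqrt\Delta)$ attains the bound of Theorem 2, and Definition 2 estimates it from the data.

For $h$, Theorem 1 gives the asymptotic mean squared error
$$h^4\Gamma_\mu^2(x)+\frac{\sigma^2(x)}{f(x)Th}\,K_2\Big(\frac{\sigma(x)\tau\sqrt\Delta}{h^2}\Big).$$
Since $\Lambda(a)=1+4a+O(a^2)$, we have $K_2(\lambda)=K_2+2\lambda\int K'^2+O(\lambda^2)$ as $\lambda\to0$. The error thus adds a variance term of order $\sqrt\Delta/(Th^3)$, which the error-free plug-in rule ignores.

## 5 Proof of Theorem 1

### 5.1 Structure of the proof

Write $\sigma_0=\sigma(x)$ and $f_0=f(x)$. The symbol $\lesssim$ hides a constant, while $\lesssim_*$ and $O_*$ also hide a power of $L$. A term is $O(h^\infty)$ if it is $O(h^m)$ for every $m$. We write "avg" for the average over $\ell\le i\le n-\ell$, $\mathbb E_y$ for expectation given $X_0=y$, and $\mathcal S$ for the Schwartz space. Note that $1/T=o(h)$.

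A *tuning* is a deterministic sequence $s$ in a compact subset of $(0,\infty)^2$. It is *admissible* if $s=(\sigma_0,\tau)+O(h^{1/4})$. Every tuning satisfies
$$rb^2=s_2^2,\quad b\lesssim h,\quad \frac\ell r\gtrsim L^2,\quad c_1\sim\frac1{4r},\quad c_2\sim\frac r4,\quad \sum_kw_k(|k|\Delta)^{j/2}\lesssim b^j. \tag{2}$$
Let $v_i=V_i/b$, and let $N_i$ and $N_i'$ be the contributions of the errors to $M_i/b$ and $v_i$. They are bounded in $L^8$ by the Marcinkiewicz-Zygmund inequality. A superscript $0$ means that a quantity is computed with $X_0+\sigma_0W_t$ in place of $X_t$.

Let $I_m=[x-m\eta,x+m\eta]$, with $\eta>0$ so small that $\sigma\in C^3(I_5)$. The *window* of $i$ is the period $[(i-\ell)\Delta,(i+\ell)\Delta]$. A star on a variable with index $i$ means multiplication by the indicator that $X$ stays in $I_2$ during this window. Fix a bounded function $q_0$, supported in $I_3$, with $\int q_0f=1$. Put $\bar q=\operatorname{avg}q_0(X_{(i-\ell)\Delta})$.

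We study arrays of the form
$$\xi_i=-\frac{\sigma_0^2}{h^2}\Big\{\frac12k_1'(U_i)+k_2'(U_i)v_i^2\Big\}+\frac1hk_3(U_i), \tag{3}$$
where the real functions $k_j$ may depend on $n$ and converge in $\mathcal S$. For the limiting functions, with $a=\lambda u^2/2$, define
$$\langle k,\tilde k\rangle=\frac1{2\pi}\int\Big\{\phi_{k_1+k_2}\overline{\phi_{\tilde k_1+\tilde k_2}}+(J(a)-1)\phi_{k_1}\overline{\phi_{\tilde k_1}}\Big\}du .$$

Let $\delta=\ell\Delta\sim h^2L^2$, $p=\ell\lceil L^3\rceil$ and $B=p\Delta\sim h^2L^5$. For $0\le j<\lceil n/p\rceil$, let $\mathcal B_j=\{jp+\ell,\dots,(j+1)p-\ell\}$. Put
$$q(y)=\mathbb E_y\xi_\ell^*,\quad \zeta_i=\xi_i^*-q(X_{(i-\ell)\Delta}),\quad S_j=\sqrt{h/T}\,\Delta\sum_{i\in\mathcal B_j}\zeta_i,\quad \mathcal Z(\xi)=\sum_jS_j .$$
The $S_j$ are stationary martingale differences. The theorem follows from two statements.

**Proposition 1**

1. *We have $\bar q\to1$ in probability. For any tuning, $k\in\mathcal S$ and $j\in\{0,2\}$,*
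$$\operatorname{avg}h^{-1}k(U_i)v_i^j=\bar q\,f_0\,\mathbb E(v_\ell^0)^j\textstyle\int k+O_p(h^{1/3}).$$
2. *For an admissible tuning, $|\mathbb E\xi_\ell^*|\lesssim_*1$ and*
$$\operatorname{avg}\xi_i=\bar q\,\mathbb E\xi_\ell^*+(Th)^{-1/2}\{\mathcal Z(\xi)+o_p(1)\}+O_p(h^4).$$
3. *For an admissible tuning, $\max_j|S_j|\to0$ and $\sum_jS_j^2\to f_0\sigma_0^2\langle k,k\rangle$ in probability. For finitely many arrays, each with its own admissible tuning, the variables $\mathcal Z(\xi)$ are jointly asymptotically normal with mean zero and covariances $f_0\sigma_0^2\langle k,\tilde k\rangle$.*

**Proposition 2** *Take an admissible tuning, use $\tau$ in place of $\hat\tau$ in $R_i$, and let*
$$\xi_i=-\frac1{2h^2}\{K_+'(U_i)R_i+s_1^2K_-'(U_i)\}-\frac{\mu(x)}hK(U_i). \tag{4}$$
*Then $\mathbb E\xi_\ell^*=f_0\{h^2\Gamma_\mu(x)+\sqrt\Delta\,\Upsilon\}+o(h^2)$, where the constant $\Upsilon$ depends only on $\mu$, $\sigma$, $x$ and the error law.*

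We now deduce Theorem 1. In (4), we have $R_i=c_3(v_i^2-\mathbb EN_i'^2)$, where $c_3=b^2/(\Delta c_2)\to4\sigma_0^2$ and $\mathbb EN_i'^2\to1/4$. Hence (4) has the form (3), with limits $k_1^K=K_--K_+$ and $k_2^K=2K_+$. That is,
$$\phi_{k_1^K+k_2^K}=e^{a/2}(1+a)\phi_K,\qquad \phi_{k_1^K}=-e^{a/2}\kappa(a)\phi_K,\qquad \langle k^K,k^K\rangle=K_2(\lambda). \tag{5}$$
Since $\tilde\mu-\mu(x)=\operatorname{avg}\xi_i/\operatorname{avg}h^{-1}K(U_i)$, the propositions give
$$\tilde\mu(h,\Delta)-\mu(x)=h^2\Gamma_\mu(x)+\sqrt\Delta\,\Upsilon+o_p(h^2)+(Th)^{-1/2}\{\mathcal Z(\xi)/f_0+o_p(1)\}. \tag{6}$$

Next we account for the estimated constants. Assumption 1 gives $\|X_t-X_0\|_2\lesssim\sqrt t$ for $t\le1$. Hence $\hat\tau^2-\tau^2=O_p(\Delta+n^{-1/2})=O_p(h^{5/2})$. Using $\hat\tau$ changes $\operatorname{avg}\xi_i$ by $O_p(h^{5/2})\operatorname{avg}h^{-2}K_+'(U_i)$, which is $o_p(h^2)$ by Proposition 1.

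With the true $\tau$ and any tuning, $\mathbb ER_i^0=\sigma_0^2$ exactly. Part 1 of Proposition 1, applied to $K(U_i)(R_i-\sigma_0^2)$, therefore gives $\hat\sigma-\sigma_0=O_p(h^{1/3})$. With probability tending to one, the rounded $s$ is thus one of at most four deterministic admissible tunings. By part 3, their variables $\mathcal Z(\xi)$ differ by $o_p(1)$. So (6) holds for the data-driven estimator.

Finally, $(h',d\Delta)$ and $(h',\Delta)$ also satisfy Assumption 4 with finite limits. By (6),
$$\tilde\mu(h',d\Delta)-\tilde\mu(h',\Delta)=(\sqrt d-1)\sqrt\Delta\,\Upsilon+o_p(\sqrt d\,h^2)+O_p((Th')^{-1/2}).$$
Dividing by $\sqrt d-1$ and subtracting from (6) proves the theorem. ∎

### 5.2 Preliminary lemmas

A *crossing* is a visit to both endpoints of one of the intervals $[x+j\eta,x+(j+1)\eta]$, $-4\le j\le3$. By the strong Markov property and the exponential martingale inequality, a crossing during a given period of length $2B$ has probability $O(h^\infty)$, uniformly in the starting point.

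Extend $\mu$ and $\sigma$ from $I_4$ to bounded functions with bounded derivatives, keeping $\sigma$ away from zero. Let $\bar X$ be the corresponding solution, driven by the same $W$. Started in $I_3$, the processes $X$ and $\bar X$ agree until a crossing occurs.

**Lemma 1** *Let $F_i=k(U_i)v_i^j$, where $j\in\{0,2\}$ and $k$ lies in a bounded subset of $\mathcal S$. The following hold for any tuning.*

1. *$\operatorname{avg}(F_i-F_i^*)=O_p(h^6)$.*
2. *For $m=1,2$ and $\ell\le i\le p$, $\ \int\mathbb E_y|f(y)^{1/m}F_i^*-f_0^{1/m}F_i^0|^mdy\lesssim_*h^{1+m}$.*
3. *$\mathbb E(F_i^*)^2\lesssim h$ and $\mathbb E(F_i^*)^4\lesssim_*h$.*
4. *Changing the tuning by $O(h^{1/4})$ changes $F_i^*$ by a variable with second moment $O_*(h^{3/2})$.*

**Proof.** If the path avoids $I_1$ during the window, then $|U_i|\ge\eta/(2h)$ or $|bN_i|\ge\eta/2$. The latter event has probability $O(h^8)$. If the signal part of $v_i$ is bounded in $L^{2m}$, independence and Hölder's inequality give
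$$\mathbb E[|F_i|^m;\text{ the path avoids }I_1]\lesssim h^{8-2m},\qquad m=1,2. \tag{7}$$
By (2), this applies to the stationary $X$ with $m=1$ and to $\bar X$ with $m=1,2$.

Since $T$ is at most polynomial in $1/h$, with probability tending to one no window contains a crossing. On that event, $F_i\ne F_i^*$ only if the path avoids $I_1$. This proves part 1.

For part 2, put $u=(y-x)/h$. Comparison with $\bar X$ from the start of the window shows that $\mathbb E_y(F_i^*)^4\lesssim1$. For $y\notin I_3$, the variable $F_i^*$ vanishes unless there is a crossing, so its contribution is $O(h^\infty)$. For $y\in I_3$, (7) allows us to replace $X$ by $\bar X$ and to drop the star. In every $L^m$,
$$\|\bar X_t-\bar X_{t'}-\sigma_0(W_t-W_{t'})\|_m\lesssim|t-t'|^{1/2}(|y-x|+\sqrt B),\qquad t,t'\le2B.$$
By (2), the differences $U_i-U_i^0$ and $v_i-v_i^0$ are thus $O_*(h(1+|u|))$ in every $L^m$. They do not involve the errors.

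Now use the mean value theorem and the inequality $(1+|z+z'|)^{-1}\le(1+|z|)^{-1}(1+|z'|)$. They bound the difference in part 2 by
$$h(1+|u|)\,(1+|u+bN_i/h|)^{-8}\,(1+N_i'^2)\,\Omega, \tag{8}$$
where $\Omega$ is independent of the errors and has all moments $O_*(1)$, uniformly in $y$. For $y\notin I_3$, we have $h|u|\gtrsim1$, so (8) also bounds $F_i^0$. Integrating the $m$th power of (8) over $y$, conditionally on the errors, proves part 2.

The first claim of part 3 follows because $\int\mathbb E_y(F_i^0)^2dy=h\,\mathbb E(v_i^0)^{2j}\int k^2$. For the second, bound $F_i$ itself by (8) without the factor $h(1+|u|)$.

In part 4, $b$ changes by a factor $1+O(h^{1/4})$, and $w_k$ changes by $O(h^{1/4}r^{-1}e^{-|k|/(2r)})$. So the signal parts of $U_i$ and $v_i$ change by $O(h^{1/4})$ in every $L^m$, and their error parts change by $O(h^{1/4})$ in $L^8$. The same integration applies, using the integral form of the mean value theorem. ∎

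The next lemma is the variance bound of Kipnis and Varadhan (1986), made explicit in one dimension.

**Lemma 2** *Let $q$ be bounded and supported in $I_3$. Put $c=\int qf$ and $Q(y)=\int_{-\infty}^yqf$. For $0<\Delta'\le1$,*
$$\mathbb E\Big(\frac1m\sum_{j=0}^{m-1}(q-cq_0)(X_{j\Delta'})\Big)^2\lesssim\frac1{m\Delta'}\Big(\Delta'\int q^2f+\int_{I_3}Q^2+c^2\Big).$$
*Moreover, $m^{-1}\sum_{j<m}q_0(X_{j\Delta'})\to1$ in $L^2$ if $m\Delta'\to\infty$.*

**Proof.** A stationary scalar diffusion is reversible, so its generator $\mathcal A$ is self-adjoint in $L^2(f)$. Suppose first that $c=0$. Define $\psi$ by $\psi'=2Q/(\sigma^2f)$. Then $\psi$ is bounded and $\mathcal A\psi=q$. The spectral measure $\nu$ of $q$ for $-\mathcal A$ therefore satisfies
$$\int z^{-1}\nu(dz)=\frac12\int\sigma^2\psi'^2f=2\int\frac{Q^2}{\sigma^2f}.$$
The variance of the average is at most $\int\min\{1,m^{-1}\coth(z\Delta'/2)\}\nu(dz)$, and $\coth z\le1+1/z$. This proves the inequality when $c=0$. In general, apply it to $q-cq_0$.

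For the last claim, use the same spectral bound for $q_0-1$ and dominated convergence. The spectral measure has no atom at zero, by ergodicity. ∎

**Lemma 3** *Let $\mathsf v$ be the stationary solution of $d\mathsf v_t=-\mathsf v_tdt+d\widetilde W_t$, and let $\mathsf m_t-\mathsf m_0=\int_0^t\mathsf v_{t'}dt'$. Put $\pi_1(v)=1/2$ and $\pi_2(v)=v^2$. For $z\neq0$ and $a=z^2/2$, let*
$$C_{jk}(t)=z^2\,\mathbb E\big[e^{\mathrm iz(\mathsf m_t-\mathsf m_0)}\pi_j(\mathsf v_t)\pi_k(\mathsf v_0)\big].$$
*Then $|C_{jk}(t)|\lesssim a(1+a)^2e^{-a(|t|-1)_+}$, and $C_{jk}/z^2$ is Lipschitz with constant $O((1+a)^3)$. Moreover,*
$$\int C_{11}=J(a),\qquad\int C_{12}=\int C_{21}=\int C_{22}=1 .$$

**Proof.** For $t\ge0$, the increment $\mathsf m_t-\mathsf m_0$ has variance $\chi(t)=t-1+e^{-t}$. Its covariance with each of $\mathsf v_0$ and $\mathsf v_t$ is $\chi'(t)/2$, and $\operatorname{Cov}(\mathsf v_0,\mathsf v_t)=e^{-t}/2$. Gaussian moment formulas give the two bounds, show that each $C_{jk}$ is even, and yield
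$$C_{11}=\tfrac a2e^{-a\chi},\qquad C_{12}=C_{21}=\tfrac a2(1-a\chi'^2)e^{-a\chi}.$$
Substituting $y=e^{-t}$ gives $\int C_{11}=a\int_0^1y^{a-1}e^{a(1-y)}dy$, which equals $J(a)$ on expanding the exponential. Since $\chi''=1-\chi'$, the function $2C_{12}$ is the derivative of $(a\chi'-1)e^{-a\chi}$. Hence $\int C_{12}=1$.

Finally, Itô's formula gives
$$d\big\{e^{\mathrm iz\mathsf m_t}(\mathsf v_t+1/(\mathrm iz))\big\}=\mathrm iz\,e^{\mathrm iz\mathsf m_t}\mathsf v_t^2dt+e^{\mathrm iz\mathsf m_t}d\widetilde W_t .$$
The expression in braces is bounded in $L^2$. Therefore $\int C_{22}=\lim_{t\to\infty}t^{-1}\mathbb E|z\int_0^te^{\mathrm iz\mathsf m}\mathsf v^2|^2=1$. ∎

### 5.3 Proof of Proposition 1

The variables $\zeta_i$ and $\zeta_j$ are orthogonal when $|i-j|\ge2\ell$. So every index set $D$ satisfies
$$\mathbb E\Big(\sum_{i\in D}\zeta_i\Big)^2\le4\ell\,|D|\,\mathbb E(\xi_\ell^*)^2. \tag{9}$$

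**Part 1.** Lemma 2 gives $\bar q\to1$. Decompose $h^{-1}F_i^*$ in the same way as $\xi_i^*$. By Lemma 1, its mean is $f_0\mathbb E(v^0_\ell)^j\int k+O_*(h)$, its $L^1$ norm is bounded, and its second moment is $O(1/h)$. By (9) and Lemma 2, its average differs from $\bar q$ times its mean by $O_p(T^{-1/2})$. Part 1 of Lemma 1 removes the star.

**Part 2.** Let $\xi_i^0$ omit the term $k_3$. By Lemma 1,
$$\mathbb E(\xi_i^*)^2\lesssim h^{-3},\qquad \mathbb E(\xi_i^*)^4\lesssim_*h^{-7},\qquad \int|q(y)f(y)-f_0\mathbb E_y\xi_\ell^0|\,dy\lesssim_*1 .$$
The function $\mathbb E_y\xi_\ell^0$ is the derivative of
$$Q^0(y)=-\sigma_0^2h^{-1}\mathbb E_y\{\tfrac12k_1(U_\ell^0)+k_2(U_\ell^0)(v_\ell^0)^2\}.$$
In the notation of Lemma 2, this gives $|c|=|\mathbb E\xi_\ell^*|\lesssim_*1$ and $Q=f_0Q^0+O_*(1)$.

Given the errors, $(M_\ell^0-y,v_\ell^0)$ is Gaussian, and its first coordinate has variance between $\sigma_0^2\delta/4$ and $2\sigma_0^2\delta$. Hence
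$$|\phi_{Q^0}(\omega)|\lesssim(1+\omega^2\delta)e^{-\sigma_0^2\omega^2\delta/8}.$$
By Parseval's identity, $\int(Q^0)^2\lesssim\delta^{-1/2}=o(1/h)$. Lemma 2 now gives $\operatorname{avg}q(X_{(i-\ell)\Delta})=c\bar q+o_p((Th)^{-1/2})$. Applied to one block, it also gives
$$\mathbb E\Big(S_0-\sqrt{h/T}\,\Delta\sum_{i\in\mathcal B_0}\xi_i^*\Big)^2=o(B/T). \tag{10}$$

The sets $\{\ell,\dots,n-\ell\}$ and $\bigcup_j\mathcal B_j$ differ by $O(n\ell/p+p)$ indices. By (9), the difference $\sqrt{h/T}\,\Delta\sum_i\zeta_i-\mathcal Z(\xi)$ has second moment $O(L^2(L^{-3}+B/T))=o(1)$. Part 1 of Lemma 1 completes the proof.

**Part 3.** By part 4 of Lemma 1, passing to the tuning $s=(\sigma_0,\tau)$ changes $S_0$ by a variable with second moment $O_*(h^{1/2}B/T)$. We may therefore use this tuning for every array. Then $b^2=\lambda_nh^2=\sigma_0^2r\Delta$. By linearity and the Cramér-Wold device, it suffices to treat one array.

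We first compute the variance. By (10), Lemma 1 and Parseval's identity, $(T/B)\mathbb ES_0^2$ equals
$$\frac{f_0\sigma_0^4\Delta^2}{2\pi Bh^2}\sum_{i,i'\in\mathcal B_0}\ \sum_{j,j'=1}^2\int\phi_{k_j}\overline{\phi_{k_{j'}}}\;u^2\,\mathbb E\big[e^{\mathrm iu(U_i^0-U_{i'}^0)}\pi_j(v_i^0)\pi_{j'}(v_{i'}^0)\big]du+o(1). \tag{11}$$
Replace the errors one at a time by $N(0,\tau^2)$ variables. Since $\sum_k(w_k/b)^3\lesssim h$, a third-order Taylor expansion shows that the expectation changes by $O(h(1+|u|)^3)$. This uses seven moments and changes (11) by $O_*(h)$.

With Gaussian errors, we can write $\sigma_0W_{r\Delta t}=bW^1_t$ and $\varepsilon_k=\tau\sqrt r\,(W^2_{k/r}-W^2_{(k-1)/r})$ for independent two-sided Brownian motions $W^1$ and $W^2$. Put
$$\mathsf m_t=\frac12\int e^{-|t'-t|}(W^1_{t'}dt'+dW^2_{t'}),\qquad \mathsf v_t=\frac12\int e^{-|t'-t|}\{dW^1_{t'}+\operatorname{sgn}(t'-t)dW^2_{t'}\}.$$
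Then $\mathsf m'=\mathsf v$, and $\mathsf v$ has covariance $\frac14(1+|t|)e^{-|t|}+\frac14(1-|t|)e^{-|t|}=\frac12e^{-|t|}$. So this is the process of Lemma 3.

Comparing the integrands of the Wiener integrals shows that $((M_i^0-y)/b,v_i^0)$ is within $O(r^{-1/2})+O(h^\infty)=O(h)$ of $(\mathsf m_{i/r},\mathsf v_{i/r})$ in every $L^m$. This replacement changes (11) by $O_*(h)$, as does replacing the sums by integrals. With $z=u\sqrt{\lambda_n}$ and $t_n=|\mathcal B_0|/r$, we obtain
$$\frac TB\mathbb ES_0^2=\frac{f_0\sigma_0^2}{2\pi}\sum_{j,j'}\int\phi_{k_j}\overline{\phi_{k_{j'}}}\int\Big(1-\frac{|t|}{t_n}\Big)_+C_{jj'}(t)\,dt\,du+o(1).$$
For $u\neq0$, we have $z^2t_n\asymp u^2B/h^2\to\infty$, even if $\lambda=0$. Lemma 3 and dominated convergence give the limit $f_0\sigma_0^2\langle k,k\rangle$.

Next, $\mathbb ES_0^4\lesssim_*(h/T)^2B^4h^{-7}\lesssim_*(B/T)(h/T)$. Hence $\sum_j\mathbb ES_j^4\to0$.

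For the conditional variances, put $\varpi(y)=(T/B)\mathbb E_yS_0^2\ge0$. Its restriction to the complement of $I_3$ has mean $O(h^\infty)$, by the crossing bound. Also $\int\varpi f$ is bounded and $B\int\varpi^2f\lesssim_*h$. Lemma 2, applied to $\varpi1_{I_3}$ with step $B$, shows that the sum of the conditional variances of the $S_j$ tends to $f_0\sigma_0^2\langle k,k\rangle$ in probability.

The fourth-moment bound transfers this limit to $\sum_jS_j^2$ and gives $\max_j|S_j|\to0$. It also verifies the Lindeberg condition of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). ∎

### 5.4 Proof of Proposition 2

**Reduction to smooth coefficients.** Condition on the value $y$ of the path at the center of the window, which we now call time $0$. By reversibility, the past and the future are independent copies of the diffusion started at $y$. By (7), at a cost $O(h^4)$, we may use the two-sided $\bar X$, drop the star, and integrate over $y$ against $f1_{I_2}$.

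The density $f\propto\sigma^{-2}\exp(2\int\mu/\sigma^2)$ is $C^3$ near $x$. Fix $\mu_\circ,\sigma_\circ\in C_b^\infty$ and $f_\circ\in C_c^\infty$ whose Taylor polynomials at $x$ agree with those of $\mu$, $\sigma$ and $f$ to orders $2$, $3$ and $3$. Let $X^\circ$ be the corresponding two-sided solution. For $y=x+hu$ and $|t|\le\delta$, the Burkholder and Gronwall inequalities give
$$\|\bar X_t-X_t^\circ\|_m\le\epsilon_n(u)\,|t|^{1/2}(h|u|+|t|^{1/2})^3,$$
where $\epsilon_n$ is uniformly bounded and tends to zero locally uniformly.

By (2), $U$ and $v$ change by $O(\epsilon_n(u)h^3(1+|u|)^3)$. The same bound holds for $f1_{I_2}-f_\circ$. We now argue as in (8). The moments of $\Omega$ are bounded, without powers of $L$, because the path starts at the center. Splitting the integral at a large fixed $|u|$ shows that the mean changes by $h^{-2}\cdot h\cdot o(h^3)=o(h^2)$.

**Expansion.** For a real parameter $\vartheta$, let $\Xi$ solve, on each half-line,
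$$d\Xi_t=\vartheta\mu_\circ(y+\vartheta\Xi_t)dt+\sigma_\circ(y+\vartheta\Xi_t)dW_t,\qquad\Xi_0=0 .$$
With $t_k=k\Delta/b^2=k/(rs_1^2)$, put
$$A=\sum_kw_k\Xi_{t_k}+N,\qquad v=\sum_k\operatorname{sgn}(k)w_k\Xi_{t_k}+N',\qquad R=c_3(v^2-\mathbb EN'^2).$$
At $\vartheta=b$, the pair $(y+bA,R)$ has the law of $(M_i,R_i)$ computed from $X^\circ$. Define
$$H(y,z,\vartheta)=f_\circ(y)\,\mathbb E\big[e^{\mathrm izA}\{P_+(z^2/2)R+P_-(z^2/2)s_1^2\}\big],\qquad \widetilde H(y,z,\vartheta)=f_\circ(y)\,\mathbb Ee^{\mathrm izA}.$$
By Fourier inversion,
$$\mathbb E\xi_\ell^*=\frac1{2\pi}\iint\phi_K(h\omega)e^{\mathrm i\omega(y-x)}\Big\{-\frac{\mathrm i\omega}2H-\mu(x)\widetilde H\Big\}(y,b\omega,b)\,dy\,d\omega+o(h^2). \tag{12}$$

The process $\Xi$ is smooth in $(y,\vartheta)$ (Kunita, 1990). Its derivatives solve linear equations with coefficients $\vartheta^2\mu_\circ'$ and $\vartheta\sigma_\circ'$, forced by terms of polynomial growth in $\Xi$ and its lower derivatives. For $|\vartheta|\le b$ and $|t|\le\delta/b^2$, we have $\vartheta^2|t|\le1$. By induction, all their moments are bounded by polynomials in $|t|$, which the weights $w_k$ absorb.

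Thus the derivatives of $H$ and $\widetilde H$, up to order three in $(z,\vartheta)$ and of any order in $y$, are bounded uniformly in $n$ for bounded $z$. In (12), $b\omega$ is bounded. Expand to second order about $(z,\vartheta)=(0,0)$. After repeated integration by parts in $y$, the remainder contributes $O(b^3)=o(h^2)$.

*Order zero.* At $\vartheta=0$, we have $\Xi=\sigma_\circ(y)W$. Since $P_+(0)=1$ and $P_-(0)=0$, the choice of $c_2$ gives $H(y,0,0)=\sigma_\circ^2f_\circ$ exactly. The contribution is
$$\frac1h\int K_h\,\{(\sigma_\circ^2f_\circ)'/2-\mu(x)f_\circ\}=f_0h^2\Gamma_\mu(x)+o(h^2),$$
because the expression in braces agrees with $(\mu-\mu(x))f$ to second order at $x$.

*Order one.* At $\vartheta=0$, the process $\Xi$ is odd in $W$ and $\partial_\vartheta\Xi$ is even. So all first derivatives in $(z,\vartheta)$ vanish, except for
$$\partial_zH(y,0,0)=\mathrm ic_3f_\circ(y)\,\mathbb E(NN'^2).$$
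Here $\mathbb E(NN'^2)=\mathbb E\varepsilon_1^3\sum_{k\ne0}w_k^3/b^3=b\{\mathbb E\varepsilon_1^3/(12\tau^4)+o(1)\}$.

*Order two.* At $\vartheta=0$, the derivatives of $\Xi$ are finite sums of iterated integrals of $(t,W)$, multiplied by smooth functions of $y$. Each second-order coefficient is therefore a finite combination of fixed $C_c^\infty$ functions of $y$. The multipliers are moments of $(N,N')$ and of weighted Riemann sums of these integrals. They converge to limits that depend only on $\sigma_0$ and $\tau$.

Since $\phi_K(h\omega)\to1$, orders one and two together contribute $b^2(C+o(1))$, where $C$ does not depend on the sequences $\Delta$, $h$ and $s$. As $b^2\sim\sigma_0\tau\sqrt\Delta\lesssim h^2$, the proposition follows. ∎

## 6 Proof of Theorem 2

### 6.1 Structure of the proof

Suppose first that $0<\lambda<\infty$. Then $\Delta\asymp h^4$, $r\asymp h^{-2}$ and $p\lesssim_*h^{-2}$.

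We enlarge the experiment by completing the last block and revealing every $X^\theta_{jB}$. This can only help an estimator. Gloter and Jacod (2001) used such an enlargement for volatility estimation. As in Le Cam and Yang (1988), the score is obtained by conditioning a complete-data score on the observations.

Let a bar on $\alpha$ or $\beta$ denote convolution with $N(0,\tau^2w_0/h^2)$, whose variance tends to $\lambda/2$. Let $\xi^\theta$ be the array (3) with
$$k_1^\theta=\bar\alpha+\sigma_0^2\bar\beta/\lambda_n,\qquad k_2^\theta=-\sigma_0^2\bar\beta/\lambda_n,\qquad k_3^\theta=0 .$$
We use the admissible tuning determined by $b^2=\sigma_0\tau\sqrt\Delta$ and $2r_0\sinh(1/(2r))=1$, where $r_0=\tau/(\sigma_0\sqrt\Delta)$. Section 6.2 shows that, in the enlarged experiment and under $\mathbb P_0$,
$$\log\frac{d\mathbb P_\theta}{d\mathbb P_0}=\sigma_0^{-2}\mathcal Z(\xi^\theta)-\frac12\mathcal I(\theta)+o_p(1),\qquad \mathcal I(\theta)=\frac{f_0}{\sigma_0^2}\langle k^\theta,k^\theta\rangle. \tag{13}$$

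Put $g=\alpha+\sigma_0^2\beta''/2$. Uniformly on $[x-1,x+1]$, we have $\mu^\theta=\mu+\gamma\{g_h+o(1)\}$ and $f^\theta/f=1+O(\gamma h)$. Hence
$$\bar\mu_h^\theta-\bar\mu_h^0=\gamma\Big\{\int Kg+o(1)\Big\}. \tag{14}$$
The limiting kernels satisfy
$$\phi_g=e^{a/2}\{(1+a)\phi_{k_1^\theta+k_2^\theta}-a\phi_{k_1^\theta}\}. \tag{15}$$

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a one-parameter locally asymptotically normal family with information $\mathcal I$, if the normalized target has derivative $D$, it bounds the risk below by $\int l\,dN(0,D^2/\mathcal I)$. By (13) and (14), it applies along the line through any $\theta\ne0$, with variance $(\int Kg)^2/\mathcal I(\theta)$.

Now choose $k^\theta$ as in (5), with $\phi_K$ truncated to $|u|\le m$. By (15), this variance is then $\sigma_0^2/f_0$ times the integral (1) restricted to $|u|\le m$. The corresponding $\alpha$ and $\beta$ are real and lie in the Sobolev space $H^2$. Both $\int Kg$ and $\mathcal I(\theta)$ are continuous on $H^2\times H^2$, since $J(a)\le e^a$. Approximating by $C_c^\infty$ functions and letting $m\to\infty$ proves conclusion 1 for finite $\lambda$.

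If $\lambda=\infty$, fix $\lambda'\in(0,\infty)$ and divide $\Delta$ by integers asymptotic to $(\lambda_n/\lambda')^2$. The finer experiment contains the original one, has the same alternatives and targets, and has parameter $\lambda'$. So the bound holds with $\mathcal V_{\lambda'}$, which tends to infinity with $\lambda'$.

For conclusion 2, note that $\bar\mu_h^0=\mu(x)+h^2\Gamma_\mu(x)+o(h^2)$. Section 5.1 therefore gives $\sqrt{Th}\,\{\hat\mu(x)-\bar\mu_h^0\}=\mathcal Z(\xi)/f_0+o_p(1)$ under $\mathbb P_0$. By Proposition 1, this is jointly asymptotically normal with (13). By (5) and (15), the covariance is $\langle k^K,k^\theta\rangle=\int Kg$. Le Cam's third lemma and (14) finish the proof. ∎

### 6.2 Proof of Equation (13)

**Reduction to one block.** Suppose the whole path $X^\theta$ were observed together with the $Y_i$. By Girsanov's theorem, the likelihood ratio would be $(1+O(\gamma h))\prod_j\mathcal L_j$, where the first factor comes from the initial law. Here $\mathcal L_j=\exp(\Phi_j-A_j/2)$, with
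$$\Phi_j=\gamma\int_{jB}^{(j+1)B}\frac{\alpha_h}\sigma(X_t)dW_t+\frac{\gamma h^2}{\tau^2}\sum_{jp<i\le(j+1)p}\beta_h(X_{i\Delta})\varepsilon_i,$$
and $A_j\lesssim\gamma^2B$ is the predictable variation of $\Phi_j$. So $\Phi_j$ is sub-Gaussian with variance proxy $O(\gamma^2B)$, and
$$\mathbb E(\mathcal L_j-1-\Phi_j)^2\lesssim\gamma^4B^2=o(B/T).$$

Let $\mathcal G_j$ be generated by $X_{jB}$, $X_{(j+1)B}$ and the $Y_i$ of block $j$. Given the enlarged data, the paths in different blocks are independent. The likelihood ratio is thus $(1+o(1))\prod_j\mathbb E(\mathcal L_j|\mathcal G_j)$.

Put $G=\sigma_0^{-2}\gamma h\Delta\sum_{i\in\mathcal B_0}\xi_i^\theta$, and define $G^*$ with starred summands. Note that $\gamma h=\sqrt{h/T}$. We claim that
$$\mathbb E\{\mathbb E(\Phi_0|\mathcal G_0)-G^*\}^2=o(B/T). \tag{16}$$
By (10) and (16), $\mathbb E(\mathcal L_j|\mathcal G_j)=1+\sigma_0^{-2}S_j+e_j$, where the $e_j$ are martingale differences with $\sum_j\mathbb Ee_j^2\to0$. Expanding the logarithm and using part 3 of Proposition 1 gives (13). It remains to prove (16).

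**Distant starting points.** Suppose $|X_0-x|>hL^4$. Except on an event of probability $O(h^\infty)$, the path stays at distance at least $hL^4/2$ from $x$ during the block, and every $|U_i|$ is at least $L^4/4$. Fourth moments dispose of the exceptional event.

Otherwise $\Phi_0=0$ and $|\xi_i^*|\lesssim L^{-8}|U_i^2\xi_i^*|$. Apply part 3 of Lemma 1 to the Schwartz functions $z^2k_j'(z)$. The contribution to (16) is $O(L^{-16}B^2/(Th^2))=o(B/T)$.

**Passage to a Gaussian model.** Now fix $X_0=y$ with $|y-x|\le hL^4$. Put $Z_t=y+\sigma_0\int_y^{X_t}dz/\sigma(z)$. Then $\mathcal G_0$ is generated by $Z_B$ and $Y_1,\dots,Y_p$. Let $\mathbb Q_y$ be the law under which $Z=y+\sigma_0W$ and $Y_i=Z_{i\Delta}+\varepsilon_i$.

For $\bar X$, the process $Z$ has bounded drift and diffusion coefficient $\sigma_0$, and $\bar X_t-Z_t=O_*(h^2)$ in every $L^m$. The Kullback-Leibler divergence of the law of $(Z,Y)$ on the block from $\mathbb Q_y$ is therefore $O_*(B+ph^4)=O_*(h^2)$. By Pinsker's inequality and the crossing bound, the true law is within $O_*(h)$ of $\mathbb Q_y$ in total variation.

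Define
$$\Phi^\circ=\frac\gamma{\sigma_0^2}\int_0^B\alpha_h(Z_t)dZ_t+\frac{\gamma h^2}{\tau^2}\sum_{i=1}^p\beta_h(Z_{i\Delta})(Y_i-Z_{i\Delta}).$$
By Itô's formula, this is the same functional of $(Z,Y)$ under both laws. For $\bar X$, the preceding estimates give $\|\Phi_0-\Phi^\circ\|_4\lesssim_*\gamma h^2$. The $L^4$ norms of $\Phi_0$ and $G^*$ under the true law, and of $\Phi^\circ$ and $G$ under $\mathbb Q_y$, are $O_*(\gamma h)$.

Clip $\Phi^\circ$ and $G$ at $\pm\varrho$, where $\varrho=\gamma h^{3/4}$. The clipped variables approximate $(\Phi_0,G^*)$ under the true law, and $(\Phi^\circ,G)$ under $\mathbb Q_y$, with $L^2$ error $O_*(\gamma h^{5/4})$. Their difference $D$ satisfies
$$\mathbb E\{\mathbb E(D|\mathcal G_0)\}^2=\sup_F\mathbb E(2DF-F^2),$$
where $F$ ranges over $\mathcal G_0$-measurable variables bounded by $2\varrho$. Changing the law changes the supremum by $O_*(\varrho^2h)$. Since $G$ is $\mathcal G_0$-measurable, we obtain
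$$\big[\mathbb E_y\{\mathbb E(\Phi_0|\mathcal G_0)-G^*\}^2\big]^{1/2}\le\|\mathbb E^{\mathbb Q_y}(\Phi^\circ|\mathcal G_0)-G\|_{L^2(\mathbb Q_y)}+O_*(\gamma h^{5/4}). \tag{17}$$

Call a term *negligible* if its second moment, integrated over $|y-x|\le hL^4$, is $o(B/T)=o(\gamma^2hB)$. Any term that is uniformly $O_*(\gamma h^{5/4})$ in $L^2$ is negligible.

**Calculation in the Gaussian model.** First remove from $\Phi^\circ$ the times outside $[\delta,B-\delta]$ and the indices outside $\mathcal B_0$. The integrated second moment of the removed part is $O(\gamma^2h\delta)$, which is negligible.

Next apply Itô's formula to an antiderivative of $\alpha$. The boundary term has integrated second moment $O(\gamma^2h^2\sqrt B)$, which is negligible because $h=o(\sqrt B)$. Replacing the time integral by a sum costs $O_*(\gamma h^2)$ in $L^2$. With $u_i=(Z_{i\Delta}-x)/h$, we are left with
$$\sum_{i\in\mathcal B_0}\Big\{-\frac{\gamma\Delta}{2h}\alpha'(u_i)+\frac{\gamma h^2}{\tau^2}\beta(u_i)(Y_i-Z_{i\Delta})\Big\}. \tag{18}$$

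Given $\mathcal G_0$, the vector $(Z_{i\Delta})_{0<i<p}$ is Gaussian with precision matrix $\tau^{-2}(\mathrm{Id}-r_0^2\nabla^2)$, where $\nabla^2$ is the second difference with Dirichlet conditions. Its mean solves
$$\bar Z_i-Y_i=r_0^2(\bar Z_{i+1}-2\bar Z_i+\bar Z_{i-1}),\qquad \bar Z_0=y,\quad\bar Z_p=Z_B. \tag{19}$$
By our choice of $r$, the Green function of $\mathrm{Id}-r_0^2\nabla^2$ on $\mathbb Z$ is proportional to $e^{-|k|/r}$ and sums to one. By the maximum principle, the boundary changes it by at most $e^{-i/r}+e^{-(p-i)/r}$. The boundary values enter $\bar Z_i$ with weights of at most that size.

For $i\in\mathcal B_0$, the conditional mean and variance are therefore $M_i$ and $\tau^2w_0$, up to $O(h^\infty)$. Also $\tau^2w_0=\frac12b^2(1+O(h^2))$. By Gaussian integration by parts, the conditional expectation of (18) equals, up to negligible terms,
$$\sum_{i\in\mathcal B_0}\Big\{-\frac{\gamma\Delta}{2h}\bar\alpha'(U_i)+\frac{\gamma h^2}{\tau^2}\bar\beta(U_i)(Y_i-\bar Z_i)-\frac{\gamma hb^2}{2\tau^2}\bar\beta'(U_i)\Big\}.$$

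Substitute (19) in the middle term and sum by parts. The two boundary terms have integrated second moment $O(\gamma^2h^3)$, which is negligible. Differencing the exponential weights gives $r_0(\bar Z_{i+1}-\bar Z_i)=V_i+O(h^2)$ in every $L^m$. The middle term thus becomes
$$\gamma h\tau^{-2}\sum_{i\in\mathcal B_0}\bar\beta'(U_i)V_i^2+O_*(\gamma h^2).$$
Since $b^2/\tau^2=\sigma_0^2\Delta/(\lambda_nh^2)$, the total is, up to negligible terms,
$$\frac{\gamma\Delta}h\sum_{i\in\mathcal B_0}\Big\{-\frac12\bar\alpha'(U_i)+\frac{\sigma_0^2}{\lambda_n}\bar\beta'(U_i)\Big(v_i^2-\frac12\Big)\Big\}=G .$$
Together with (17), this proves (16). ∎

## 7 Conclusion

Under Assumptions 1 to 4, measurement error enters the limit distribution of our estimator only through $\lambda=\lim\sigma(x)\tau\sqrt\Delta/h^2$. It costs nothing when $\lambda=0$. For $0<\lambda<\infty$, it multiplies the variance at frequency $u$ by $\Lambda(\lambda u^2/2)$. With Gaussian errors, no estimator of the smoothed drift does better in the local minimax sense, and the rate $\sqrt{Th}$ is lost when $\lambda=\infty$.

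We have not determined the efficiency bound for non-Gaussian errors, for which nonlinear local averages may do better. Dependent errors, null recurrent processes and finite-sample performance also remain to be studied.
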